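\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pA}{\underline{p_A}}
\newcommand{\pB}{\overline{p_B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\begin{document}

\title{Certified Robustness of Graph Classification against $\Theta(\log^2 n)$ Edge Flips with Permutation Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothing a graph classifier with random edge flips certifies a number $L$ of adversarial flips that does not depend on the graph. This number is known to be optimal for arbitrary base classifiers. We show that it can be improved by an unbounded factor, with the same noise and the same probability estimates, for classifiers that ignore the numbering of the nodes, such as graph convolutional networks. Our certificate applies to every graph, is computable in polynomial time, and contains the earlier one as a special case. On a class of $n$-node graphs that includes all featureless graphs of maximum degree $o(\log n)$, it raises the radius from a constant to $(2-o(1))(\log n/D)^2$, where $D$ is the Kullback--Leibler divergence of one noisy flip. The constant $2$ is optimal, and no graph admits a larger order of growth. For random graphs we show that the optimal radius drops from this value to the classical one at average degree $2\log n/D$.
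\end{abstract}

\section{Introduction}
Molecules, programs and social networks are routinely classified by graph neural networks (GNNs) \cite{kipf}. An attacker who inserts or removes a few edges can often change the output of such a model \cite{zugner}. This has created a demand for certificates that exclude all attacks up to a given size.

Randomized smoothing \cite{lecuyer,cohen} supplies certificates without inspecting the model. Gao, Hu and Gong \cite{gao} applied it to graph classification. They flip each node pair with probability $1-\beta$ and use the Neyman--Pearson lemma to turn bounds on the two largest class probabilities into a certified perturbation size $L$. Wang et al.\ \cite{wang} obtained the same certificate and proved that it is tight when nothing is assumed about the base classifier. The size $L$ does not grow with the graph, and $M$ Monte Carlo samples can only yield $L=O(\log M)$.

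The classifier that witnesses tightness looks up the attacked pairs by their indices. A GNN cannot do this, since its output does not depend on how the nodes are numbered. It must first locate the attack inside an unlabeled noisy graph. In this paper we measure the protection that this provides. The main difficulty is that the input graph may have no symmetry at all, so its noisy version is not exchangeable. We overcome it by swapping the attacked nodes with nodes that have similar neighborhoods and conditioning on the pairs that such swaps disturb.

Our contributions are the following, where $\theta=\log n/D$ and $D=(2\beta-1)\log\frac{\beta}{1-\beta}$.
\begin{itemize}
\item We give an explicit certificate for all graphs and all invariant classifiers (Theorem~\ref{thm:main}). Only flips inside a computable core of the graph are charged to the Neyman--Pearson budget. Taking the core to be all nodes recovers \cite{gao,wang}.
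\item For graphs close to a block graph, including all graphs of maximum degree $o(\log n)$, it certifies $(2-o(1))\theta^2$ flips from any fixed probability margin, and this is optimal (Theorem~\ref{thm:block}). The earlier certificate would need $n^{\Omega(\log n)}$ samples to reach this radius.
\item We find the optimal radius to first order for graphs of degree $n^{o(1)}$ whose subgraphs have at most $(1-\eta)\theta$ edges per node (Theorem~\ref{thm:density}). We also prove an $O(\log^2 n)$ ceiling for all graphs and a sharp threshold for random graphs (Theorem~\ref{thm:limits}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:approach} presents the certificate and proves its optimality. Section~\ref{sec:eval} evaluates it on the graph families used in \cite{gao}, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
We draw on two lines of research, certified defenses and the detection of planted subgraphs.

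\subsection{Certified Defenses in Graph-based Learning}
Neyman--Pearson certificates for discrete noise were developed in \cite{lee,jia,wang,gao}. They were extended to noise that treats edges and non-edges differently \cite{bojchevski} and to anisotropic noise \cite{osselin}. GNNCert \cite{gnncert} and AGNNCert \cite{agnncert} give deterministic guarantees for a different classifier, which votes over subgraphs, so their radii are not directly comparable with ours.

The idea of strengthening a smoothing certificate by invariance, through averaging over the group, is due to Schuchardt and G\"unnemann \cite{sg}. Their tight certificates concern translations and rotations under Gaussian noise. For permutations they enlarge the certified region by its relabelings. Similarly, \cite{ssg} shows that an $l_0$ certificate for an invariant model is a graph edit distance certificate of the same radius. We know of no earlier result in which invariance makes the radius of edge-flip smoothing grow with $n$.

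\subsection{Planted Subgraphs}
For the empty input graph, our question is whether a subgraph planted in an Erd\H{o}s--R\'enyi graph can be detected. The critical size $2\theta$ of a planted dense subgraph, the scan test and the truncated second moment method come from this literature \cite{bi,acv}. Elimelech and Huleihel \cite{eh} showed the role of the maximum subgraph density for general planted graphs. Planted spanning structures are compared with a null model of matching density in \cite{ab}. In our problem both hypotheses are noisy copies of a given graph.

Hiding one item among similar ones is also the principle of privacy amplification by shuffling \cite{fmt}. The alignment step in Theorem~\ref{thm:limits} is a first moment argument of the kind used in graph matching \cite{wxy}. The scale $\log^2 n$ is familiar from the work of Bourgain and Kalai on thresholds of graph properties \cite{bk}.

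\section{Certified Robustness for Invariant Graph Classification}\label{sec:approach}
This section fixes the model, proves the certificate, and then studies its tightness.

\subsection{Notations and Graph Classification Model}
A graph $G$ on $V=\{1,\dots,n\}$ is a subset of the $N=\binom n2$ node pairs. We write $G_{xy}\in\{0,1\}$ for its entries, $|G|$ for its number of edges, $G[I]$ for its edges inside $I\subseteq V$, and $\pi G$ for its image under a permutation $\pi$. Nodes may carry features, which are neither attacked nor randomized.

A possibly randomized base classifier $f$ is \emph{invariant} if $f(\pi Z)$ and $f(Z)$ have the same law for every graph $Z$ and every feature-preserving $\pi$. Message passing networks with a symmetric readout are invariant. Any other classifier becomes invariant if the nodes are renumbered at random before each evaluation.

Let $1/2<\beta<1$, $q=1-\beta$ and $\lambda=\beta/q$. Let $P_G$ be the law of the graph $Z$ obtained by flipping each pair of $G$ independently with probability $q$. The smoothed classifier is
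\[
g(G)=\operatorname*{argmax}_c P_G(f=c),
\]
and $g(G)=c$ will mean that $c$ is the unique maximizer. Invariance gives $P_{\pi G}(f=c)=P_G(f=c)$. Logarithms are natural, and for $s>0$ we put
\[
D_{1+s}=\tfrac1s\log(\beta\lambda^s+q\lambda^{-s}),\qquad
D=\lim_{s\to0}D_{1+s}=(\beta-q)\log\lambda,\qquad
\xi=\ee^{D_2},\qquad \theta=\frac{\log n}{D}.
\]

\subsection{Attack Model}
The attacker chooses a set $H$ of pairs and replaces $G$ by the symmetric difference $G\oplus H$. The defender knows $G$, a class $c_A$, and bounds
\begin{equation}\label{eq:cond}
P_G(f=c_A)\ge\pA>\pB\ge\max_{c\ne c_A}P_G(f=c).
\end{equation}
For $p\le1$ define the Neyman--Pearson function
\[
\phi_l(p)=\min\bigl\{\E_{\mathrm{Ber}(\beta)^l}\psi\ :\ \psi:\{0,1\}^l\to[0,1],\ \E_{\mathrm{Ber}(q)^l}\psi\ge p\bigr\}.
\]
It is continuous and nondecreasing in $p$ and nonincreasing in $l$. It is computed by filling the $l+1$ Hamming levels in increasing order. The certified perturbation size of \cite{gao,wang} is\footnote{The formula printed in \cite{gao} builds the regions for both classes from the same end of the likelihood ratio ordering. The Neyman--Pearson lemma requires opposite ends, as in \cite{wang}, which we follow.}
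\[
L=\max\{l:\ \phi_l(\pA)+\phi_l(1-\pB)>1\}.
\]
The majority test has both errors at most $(4\beta q)^{l/2}$. Hence $L=O(\log(1/\pB))$ when $\pB=1-\pA$. A Clopper--Pearson bound at a fixed level $\alpha$ from $M$ samples has $\pA\le\alpha^{1/M}$, so $L=O(\log M)$.

\subsection{Achieving a Larger Radius with Invariance}
Two distinct nodes $v,x$ are \emph{$t$-twins} if they have the same features and $G_{vy}\ne G_{xy}$ for at most $t$ nodes $y\notin\{v,x\}$. The \emph{core} $K=K(t,m)$ is the set of nodes with fewer than $m$ $t$-twins. For example, any two nodes with equal features and degree at most $t/2$ are $t$-twins.

\begin{theorem}\label{thm:main}
Let $G$ be any graph and let $f$ be invariant and satisfy \eqref{eq:cond}. Take integers $t,l,r,b\ge0$ and $m\ge4r$, and a real $s>0$. If $r=0$, put $\varepsilon=0$. Otherwise put
\[
h=\Bigl\lfloor\frac m{2r}\Bigr\rfloor-1,\quad
\kappa=\frac{\xi^{4t}}h,\quad
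\mu=b+\sqrt{r/2},\quad
\zeta=\bigl(\kappa\,\ee^{\mu D_{1+s}}\bigr)^{s/(1+s)},\quad
a_j=\min\Bigl\{r,\binom j2+bj\Bigr\},
\]
\begin{equation}\label{eq:eps}
\varepsilon=\frac{2rt}h+\min\Bigl\{32r\zeta,\ \sum_{j=1}^{2r}\binom{2r}j\kappa^j(\xi^{a_j}-1)\Bigr\}^{1/2}.
\end{equation}
Suppose that
\begin{equation}\label{eq:cert}
\phi_l(\pA-\varepsilon)+\phi_l(1-\pB-\varepsilon)>1 .
\end{equation}
Then $g(G\oplus H)=c_A$ for every $H$ that has at most $l$ pairs inside $K$, has at most $r$ other pairs, and joins each node outside $K$ to at most $b$ nodes of $K$. In particular, the choice $l=\min\{r,\binom{|K|}2\}$ and $b=\min\{r,|K|\}$ covers all $H$ with $|H|\le r$.
\end{theorem}

With $m=n$ and $r=0$ we have $K=V$, and the theorem certifies exactly $L$ flips.

\begin{IEEEproof}
We begin with a standard inequality for the total variation distance.

\begin{lemma}\label{lem:second}
Let $\ell=dQ/dP$ and $0\le\tilde\ell\le\ell$. Then $4\TV(P,Q)^2\le\E_P\ell^2-1$ and
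\[
\TV(P,Q)^2\le(\E_P\tilde\ell^2-1)+2(1-\E_P\tilde\ell).
\]
\end{lemma}
Both bounds follow by the Cauchy--Schwarz inequality from $\TV(P,Q)=\frac12\E_P|1-\ell|=\E_P(1-\ell)_+\le\E_P|1-\tilde\ell|$.

Let $H_1$ consist of the pairs of $H$ that are not inside $K$. We will prove that for every class $c$,
\begin{equation}\label{eq:hide}
|P_{G\oplus H_1}(f=c)-P_G(f=c)|\le\varepsilon .
\end{equation}
This suffices. The graphs $G\oplus H_1$ and $G\oplus H$ differ in at most $l$ pairs. Averaging over all other pairs and using the definition of $\phi_l$ gives $P_{G\oplus H}(f=c_A)\ge\phi_l(\pA-\varepsilon)$ and $P_{G\oplus H}(f\ne c)\ge\phi_l(1-\pB-\varepsilon)$ for $c\ne c_A$. Then \eqref{eq:cert} yields the claim. From now on assume $H_1\neq\emptyset$.

\emph{Step 1: moving the attack to a random place.}
Let $S$ be the set of nodes outside $K$ that $H_1$ touches, so $|S|\le2r$. For each $v\in S$ choose a set $U_v$ of $h$ of its $t$-twins, so that these sets are disjoint and avoid all nodes touched by $H_1$. A greedy choice works because $m\ge2r(h+1)$. For a touched node $v\in K$ put $U_v=\{v\}$. Draw the nodes $u_v\in U_v$ uniformly and independently. Let $\pi_u$ be the product of the disjoint transpositions $(v\ u_v)$ with $v\in S$. It preserves features.

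For $vw\in H_1$, call a pair $xy$ with $x\in U_v$ and $y\in U_w$ \emph{clean} if one of $v,w$ lies in $K$, or if $G_{xy}=G_{vy}=G_{xw}$. Let $\cA$ be the set of clean pairs and $\cB$ the set of all other pairs of nodes. Neither set depends on $u$. We claim that
\begin{equation}\label{eq:clean}
\pi_uG\text{ agrees with }G\text{ on }\cA\setminus\pi_uH_1\text{ for all }u,
\qquad \Pr(\pi_uH_1\not\subseteq\cA)\le 2rt/h .
\end{equation}
For the first claim, take a clean pair with $(x,y)\ne(u_v,u_w)$. If $v,w\in S$, then $(\pi_uG)_{xy}$ is one of $G_{xy},G_{vy},G_{xw}$, and these are equal. If $w\in K$, then $y=w$ and $x\ne u_v$, so $\pi_u$ fixes both nodes. For the second claim, let $vw\in H_1$ with $v,w\in S$. Given $u_v$, at most $t$ values of $u_w$ satisfy $G_{u_vu_w}\ne G_{vu_w}$. The same holds with $v$ and $w$ exchanged, and a union bound gives \eqref{eq:clean}.

Define
\[
F_u^0=\pi_uG,\qquad F_u^1=\pi_uG\oplus(\pi_uH_1\cap\cA),\qquad Q^i=\E_uP_{F_u^i}.
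\]
By invariance, $Q^0(f=c)=P_G(f=c)$. By invariance and \eqref{eq:clean}, $Q^1(f=c)$ is within $2rt/h$ of $P_{G\oplus H_1}(f=c)$. It remains to bound $\TV(Q^0,Q^1)$.

\emph{Step 2: a common reference law.}
The graphs $F_u^0$ and $F_u^1$ agree on $\cB$. Let $\gamma_u(z_\cB)$ be the probability of observing $z_\cB$ on $\cB$ under either of them, and let $\nu(u)=\gamma_u/\sum_{u'}\gamma_{u'}$ be the posterior of $u$. Let $Q^*$ draw $Z_\cB$ from $Q^0$ and, independently, $Z_\cA$ from $P_G$.

Fix $i\in\{0,1\}$ and put $J_u=(F_u^i\oplus G)\cap\cA$. For $J\subseteq\cA$, let $\ell_J$ be the product over $e\in J$ of $\lambda$ if $Z_e\ne G_e$ and of $\lambda^{-1}$ otherwise. Then
\[
\frac{dQ^i}{dQ^*}=\sum_u\nu(u)\,\ell_{J_u},\qquad
\E_{Q^*}\ell_J=1,\qquad \E_{Q^*}\ell_J^{1+s}=\ee^{sD_{1+s}|J|},\qquad \E_{Q^*}\ell_J^{2}=\xi^{|J|}.
\]
Under $Q^*$, the weights $\nu$ are independent of the family $(\ell_J)$.

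By \eqref{eq:clean}, $J_u\subseteq\pi_uH_1$. For $vw\in H_1$, the pair $u_vu_w$ lies in $J_u$ exactly when it is clean and $G_{vw}\oplus i\ne G_{u_vu_w}$. This depends on $u$ only through $(u_v,u_w)$. For $I\subseteq S$, let $J_{u,I}$ consist of the pairs $u_vu_w\in J_u$ with $v,w\in I\cup K$. Since the sets $U_v$ are disjoint,
\begin{equation}\label{eq:overlap}
J_u\cap J_{u'}=J_{u,I}\quad\text{for }I=\{v\in S:u_v=u'_v\}.
\end{equation}
Moreover $|J_{u,I}|\le a_{|I|}\le\mu|I|$ for all $I$. The last inequality follows by treating $|I|\le\sqrt{2r}$ and $|I|>\sqrt{2r}$ separately.

\emph{Step 3: the posterior is spread out.}
Draw $Z_\cB$ from $Q^0$ and then $u,u'$ independently from $\nu$. The pair $(u,Z_\cB)$ then has its original joint law. We show that
\begin{equation}\label{eq:spread}
\Pr(u_I=u'_I)\le\kappa^{|I|}\qquad\text{for all }I\subseteq S.
\end{equation}
The left side is $\E\sum_a\Pr(u_I=a\mid Z_\cB)^2$. By Jensen's inequality it can only increase if we also condition on $u_{S\setminus I}$. Let $u''$ range over the $h^{|I|}$ tuples that agree with $u$ outside $I$. Using the inequality between harmonic and arithmetic means,
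\[
\Pr(u_I=u'_I)\le\E\frac{\gamma_u}{\sum_{u''}\gamma_{u''}}
\le h^{-2|I|}\,\E\sum_{u''}\frac{\gamma_u}{\gamma_{u''}}
= h^{-2|I|}\,\E\sum_{u''}\xi^{|(\pi_uG\oplus\pi_{u''}G)\cap\cB|}.
\]
A transposition of $t$-twins changes at most $2t$ pairs of $G$. Also $|G\oplus\sigma\sigma'G|\le|G\oplus\sigma G|+|G\oplus\sigma'G|$ for all permutations $\sigma,\sigma'$. Since $\pi_u^{-1}\pi_{u''}$ is a product of at most $2|I|$ transpositions of $t$-twins, each exponent is at most $4t|I|$. This proves \eqref{eq:spread}.

\emph{Step 4: second moments.}
By \eqref{eq:overlap} and \eqref{eq:spread},
\[
\E_{Q^*}\Bigl(\frac{dQ^i}{dQ^*}\Bigr)^2-1=\E\bigl[\xi^{|J_u\cap J_{u'}|}-1\bigr]\le\sum_{j=1}^{2r}\binom{2r}j\kappa^j(\xi^{a_j}-1).
\]
By Lemma~\ref{lem:second} and the triangle inequality, $\TV(Q^0,Q^1)^2$ is at most this sum.

For the other bound in \eqref{eq:eps} we may assume $32r\zeta<1$. Put $\tau=\zeta/\kappa$. Let $\cE_u$ be the event that $\ell_{J_{u,I}}\le\tau^{|I|}$ for all $I\subseteq S$, and let $\tilde\ell=\sum_u\nu(u)\ell_{J_u}1_{\cE_u}$. The definition of $\zeta$ gives $(\ee^{\mu D_{1+s}}/\tau)^s=\zeta$. Hence for every $u$,
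\[
\E_{Q^*}[\ell_{J_u}1_{\cE_u^c}]\le\sum_{I\ne\emptyset}\tau^{-s|I|}\,\E_{Q^*}\ell_{J_{u,I}}^{1+s}\le(1+\zeta)^{2r}-1 ,
\]
and the same bound holds for $1-\E_{Q^*}\tilde\ell$.

Next take $u,u',I$ as in \eqref{eq:overlap}. We have $\ell_{J_u}\ell_{J_{u'}}=\ell_{J_{u,I}}\ell_{J_u\cup J_{u'}}$, so $\E_{Q^*}[\ell_{J_u}\ell_{J_{u'}}1_{\cE_u}]\le\tau^{|I|}$. By \eqref{eq:spread},
\[
\E_{Q^*}\tilde\ell^2\le\sum_{I\subseteq S}(\kappa\tau)^{|I|}\le(1+\zeta)^{2r}.
\]
Lemma~\ref{lem:second} gives $\TV(Q^i,Q^*)^2\le3(\ee^{2r\zeta}-1)\le8r\zeta$. Thus $\TV(Q^0,Q^1)^2\le32r\zeta$, which completes the proof of \eqref{eq:hide}.
\end{IEEEproof}

The proof of \eqref{eq:hide} also covers the sparsity-aware noise of \cite{bojchevski} with both flip probabilities in $(0,1)$. One takes $\ell_J$ to be the likelihood ratio of flipping $J$, and takes $D_2$ and $D_{1+s}$ to be the larger of the two directed R\'enyi divergences.

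Algorithm~\ref{alg} turns Theorem~\ref{thm:main} into a procedure. All twin relations can be found in $O(n^3)$ time, and the search ranges over polynomially many parameters. The search makes no further calls to $f$. It loses no confidence, because every radius it considers is valid on the single event \eqref{eq:cond}.

\begin{algorithm}[ht]
\caption{Invariance-aware Certification}\label{alg}
\begin{algorithmic}[1]
\REQUIRE invariant $f$, graph $G$, $\beta$, $M$, $\alpha$
\STATE Choose $c_A$ from a preliminary sample.
\STATE From $M$ new samples compute a $(1-\alpha)$ lower confidence bound $\pA$, and set $\pB=1-\pA$.
\STATE If $\pA\le1/2$, abstain. Otherwise set $\hat R=L$.
\FOR{$0\le t,m\le n$, $1\le r\le m/4$ and $s\in\{1,1/2,\dots,1/n\}$}
\STATE Set $K=K(t,m)$, $l=\min\{r,\binom{|K|}2\}$ and $b=\min\{r,|K|\}$.
\STATE If \eqref{eq:cert} holds, set $\hat R=\max\{\hat R,r\}$.
\ENDFOR
\RETURN $(c_A,\hat R)$
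\end{algorithmic}
\end{algorithm}

\subsection{The Optimal Certified Perturbation Size}
In this subsection graphs have no features, $\beta$ and $0<\pB<\pA<1$ are fixed, and $n\to\infty$. We write whp for ``with probability $1-o(1)$''. Let $R(G)$ be the largest $r$ such that $g(G\oplus H)=c_A$ for all $|H|\le r$ and all invariant $f$ satisfying \eqref{eq:cond}. No certificate that uses only $G$, invariance and \eqref{eq:cond} can exceed $R(G)$, and $R(G)\ge L$.

Suppose that a permutation-invariant event $\cT$ has $P_G(\cT)\to0$ and $P_{G'}(\cT)\to1$. We then say that $\cT$ \emph{separates} $G'$ from $G$. The classifier that outputs $c_A$ outside $\cT$ and another class on $\cT$ shows that $R(G)<|G\oplus G'|$ for large $n$. We build such events from the statistic
\[
\Lambda_F(Z)=\prod_{e\in F}\lambda^{2Z_e-1},\qquad\text{which satisfies}\qquad \E_{P_G}\Lambda_F=\xi^{|F\cap G|}.
\]
If $F\subseteq G'$, then under $P_{G'}$ the variable $\log\Lambda_F$ has mean $D|F|$ and variance $O(|F|)$. For fixed $\delta>0$, Chebyshev's inequality therefore gives
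\begin{equation}\label{eq:power}
F\subseteq G',\ \ |F|\ge(1+2\delta)\theta k\quad\Longrightarrow\quad \Lambda_F\ge n^{(1+\delta)k}\ \text{ whp under }P_{G'}.
\end{equation}

Call $G$ \emph{near-block} if the following two conditions hold.
\begin{itemize}
\item $V$ splits into classes of size $\Omega(n)$ and an exceptional set $V_0$ with $\binom{|V_0|}2\le L$.
\item $G=G_0\oplus E$, where the nodes of each class are pairwise $0$-twins in $G_0$, and $E$ has maximum degree $\Delta=o(\log n)$.
\end{itemize}
One exceptional node is always allowed. Every graph of maximum degree $o(\log n)$ is near-block, with $G_0=\emptyset$.

\begin{theorem}\label{thm:block}
If $G$ is near-block, then $R(G)=(2+o(1))\theta^2$, and Theorem~\ref{thm:main} certifies $(1-o(1))R(G)$ flips.
\end{theorem}

\begin{IEEEproof}
Fix a small $\delta>0$. Apply Theorem~\ref{thm:main} with $t=2\Delta$, with $m$ one less than the smallest class size, and with $r=\lfloor2(1-\delta)^2\theta^2\rfloor$. Fix $s$ such that $(1-\delta)D_{1+s}<D$. Then $K\subseteq V_0$, so $l\le L$ and $b=O(1)$. Also $\kappa=n^{-1+o(1)}$ and $\mu\le(1-\delta)\theta+O(1)$. Hence $\varepsilon=n^{-\Omega(1)}$, and \eqref{eq:cert} holds for large $n$ by continuity of $\phi_l$.

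For the upper bound, note that $G_0$ is constant inside each class and between any two classes. Complementing all graphs if necessary, we may assume that some class $V_1$ is independent in $G_0$. Let $k=\lceil(2+4\delta)\theta\rceil+1$, and obtain $G'$ from $G$ by completing $k$ nodes of $V_1$ to a clique.

The \emph{type} of a node is the set of classes to which it is joined in $G_0$. In both $G$ and $G'$, the rows of two nodes differ in $d=O(\log n)$ places if they have the same type, and in $d=\Omega(n)$ places otherwise. Their rows in $Z$ differ in $2\beta q(n-2)+(\beta-q)^2d$ places on average. Let $Y_x$ be the set of nodes whose row in $Z$ differs from that of $x$ in at most $2\beta qn+n^{2/3}$ places. By Hoeffding's inequality, whp under both laws every $Y_x$ is the set of nodes of the same type as $x$.

If two classes have the same type, then the value of $G_0$ between them equals its value inside each of them. So $G_0$ is constant on the non-exceptional nodes of any one type. Call $x$ \emph{sparse} if $|Y_x|\ge\sqrt n$ and $x$ is adjacent in $Z$ to fewer than half of $Y_x$. Whp under both laws, the sparse nodes are exactly those that share their type with an independent class of $G_0$.

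Let $\cT$ be the event that, for some sparse $x$, the set $F$ of all pairs on some $k$ nodes of $Y_x$ has $\Lambda_F\ge n^{(1+\delta)k}$. This event is invariant, and $P_{G'}(\cT)\to1$ by \eqref{eq:power}. Under $P_G$, whp all candidate sets $F$ satisfy $|F\cap G|\le k(\Delta+|V_0|)=o(k\log n)$. Markov's inequality and a union bound over the at most $n^k$ cliques with this property give $P_G(\cT)\le o(1)+n^{k+o(k)-(1+\delta)k}=o(1)$. Thus $R(G)<\binom k2$. Now let $\delta\to0$.
\end{IEEEproof}

Degrees of order $\log n$ and above call for a global argument. The next theorem says that the optimal radius is the number of edges needed to create a subgraph with $\theta$ edges per node.

\begin{theorem}\label{thm:density}
Fix $\eta\in(0,1)$. Suppose that $G$ has maximum degree at most $\Delta=n^{o(1)}$ and that
\begin{equation}\label{eq:density}
|G[I]|\le(1-\eta)\theta|I|\qquad\text{for all }I\subseteq V.
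\end{equation}
Then $R(G)=(1+o(1))r^*$, where
\[
r^*=\min\bigl\{\theta|I|-|G[I]|\ :\ |I|\ge2\theta\bigr\}.
\]
\end{theorem}

By \eqref{eq:density}, a minimizing set $I$ satisfies $2\eta\theta^2\le\eta\theta|I|\le r^*\le\theta\lceil2\theta\rceil$, so $|I|=O(\log n)$. In particular $r^*\sim2\theta^2$ if all sets of $O(\log n)$ nodes span $o(\log^2n)$ edges.

\begin{IEEEproof}
We first prove two lemmas, both under the hypotheses of the theorem. Put $W_j=\min\{\lambda^{\binom j2},n^{(1-\eta/2)j}\}$. By walking around a spanning tree, one sees that $G$ has at most $n\Delta^{2j}$ connected node sets of size $j$.

\begin{lemma}\label{lem:typical}
Consider a family of subgraphs of $G$ with at most $n\Gamma^j$ members on $j$ nodes, where $\Gamma=n^{o(1)}$. Whp under $P_G$, for all $j\geq 2$, every member $C$ on $j$ nodes has $\Lambda_C\le W_j$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem:typical}.}
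Since $\Lambda_C\le\lambda^{\binom j2}$ always holds, a violation requires $\Lambda_C>n^{(1-\eta/2)j}$ and $j=\Omega(\log n)$. Fix $s>0$ with $(1-\eta)D_{1+s}\le(1-3\eta/4)D$. Then $\E\Lambda_C^s=\ee^{sD_{1+s}|C|}\le n^{s(1-3\eta/4)j}$. The failure probability is thus at most $\sum_{j=\Omega(\log n)}n\Gamma^jn^{-s\eta j/4}=o(1)$.

\begin{lemma}\label{lem:er}
Let $\rho=|G|/N$ and $p=q+(\beta-q)\rho$. Let $P_0$ be the Erd\H{o}s--R\'enyi law with edge probability $p$, and let $\pi$ be a uniform permutation. Then $\TV(\E_\pi P_{\pi G},P_0)\to0$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem:er}.}
By \eqref{eq:density}, $\rho=O(\log n/n)$ and $\rho^2N=O(\log^2n)$. The density $\ell_G=dP_G/dP_0$ is a product over pairs. With $\chi=(\beta-q)^2/(p(1-p))$, the pair $e$ contributes the factor
\begin{equation}\label{eq:factor}
1+\chi(G_e-\rho)((\pi G)_e-\rho)
\end{equation}
to $\E_{P_0}[\ell_G\ell_{\pi G}]$. Let $\cE_G$ be the event of Lemma~\ref{lem:typical} for the family of connected induced subgraphs of $G$, and let $\tilde\ell=\E_\pi[\ell_{\pi G}1_{\cE_{\pi G}}]$. Then $\E_{P_0}\tilde\ell=P_G(\cE_G)\to1$. By symmetry, $\E_{P_0}\tilde\ell^2\le\E_\pi\E_{P_0}[\ell_G\ell_{\pi G}1_{\cE_G}]$. By Lemma~\ref{lem:second}, it suffices to bound the last expression by $1+o(1)$.

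Fix $\pi$, and let $I$ range over the node sets of the components of $G\cap\pi G$ that contain an edge. We treat three kinds of pairs.
\begin{itemize}
\item If $|I|\ge3$, then on $\cE_G$ the factors of $\ell_G$ on $G[I]$ have product at most $\ee^{O(\rho|G[I]|)}W_{|I|}$, because $p=q+O(\rho)$. We replace them by this bound and then drop the indicator. The factors of $\ell_{\pi G}$ on these pairs have mean one.
\item If $|I|=2$, the edge on $I$ contributes at most $1+\chi$.
\item All remaining pairs have $G_e(\pi G)_e=0$. Put $x=\sum_I|G[I]|$. By \eqref{eq:factor}, they contribute at most $\exp\{\chi(\rho^2N-2\rho(|G|-x))\}=\exp\{-\chi\rho^2N+2\chi\rho x\}$ in total.
\end{itemize}
Since $\rho|G[I]|=o(|I|)$, we obtain for large $n$
\begin{equation}\label{eq:prod}
\E_{P_0}[\ell_G\ell_{\pi G}1_{\cE_G}]\le\ee^{-\chi\rho^2N}\prod_I(1+\omega_{|I|}),
\end{equation}
where $\omega_2=(1+\chi)\ee^{2\chi\rho}-1=\chi+O(\rho)$ and $\omega_j=2^jW_j$ for $j\ge3$.

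Define a \emph{piece} of size $j\ge2$ to be an injection of a $j$-set $I$ into $V$ that maps some spanning tree of $G[I]$ into $G$. There are $2|G|^2$ pieces of size $2$. There are at most $n^2\Delta^{4j}$ pieces of size $j$, since a piece is determined by a walk around the tree and the image of that walk. For every component $I$ above, the restriction of $\pi^{-1}$ to $I$ is a piece.

A given set of pieces with disjoint domains and total size $v$ is extended by $\pi^{-1}$ with probability at most
\[
\frac{(n-v)!}{n!}\le n^{-v}\ee^{v^2/n}\le\Bigl(\frac{\ee^{1/\sqrt n}}n\Bigr)^v+\ee^{-\sqrt n}\Bigl(\frac{\ee^2}n\Bigr)^v .
\]
The first inequality follows from $-\int_0^a\log(1-y)\,dy\le a^2$ for $a\in[0,1]$. The second follows by treating $v\le\sqrt n$ and $v>\sqrt n$ separately. Expanding the product in \eqref{eq:prod} and summing over all sets of pieces gives
\[
\E_\pi\prod_I(1+\omega_{|I|})\le\exp\Phi(\ee^{1/\sqrt n})+\ee^{-\sqrt n}\exp\Phi(\ee^2),\qquad
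\Phi(z)=\frac{2\omega_2|G|^2z^2}{n^2}+\sum_{j\ge3}n^2\Bigl(\frac{2z\Delta^4}n\Bigr)^jW_j .
\]
For $z\le\ee^2$ the last sum is $o(1)$. Indeed, a term with $3\le j\le12/\eta$ is $n^{2-j+o(1)}$, and a term with $j>12/\eta$ is at most $n^{2-\eta j/4}$. Therefore $\Phi(\ee^{1/\sqrt n})\le\chi\rho^2N+o(1)$ and $\Phi(\ee^2)=O(\log^2n)$. Together with \eqref{eq:prod}, this proves Lemma~\ref{lem:er}.

\emph{Lower bound on $R(G)$.}
Fix a small $\delta>0$, put $\eta'=\delta\eta/3$, and let $|G\oplus G'|\le(1-\delta)r^*$. We check that $G'$ satisfies \eqref{eq:density} with $\eta'$ in place of $\eta$. If $|I|\ge2\theta$, then
\[
|G'[I]|\le|G[I]|+(1-\delta)(\theta|I|-|G[I]|)\le(1-3\eta')\theta|I| .
\]
If $|I|\le2(1-\eta')\theta$, then $|G'[I]|\le|I|^2/2\le(1-\eta')\theta|I|$. In the remaining range, enlarging $I$ to $\lceil2\theta\rceil$ nodes gives $|G'[I]|\le(1-3\eta')\theta\lceil2\theta\rceil\le(1-\eta')\theta|I|$ for large $n$.

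The maximum degree of $G'$ is also $n^{o(1)}$, so Lemma~\ref{lem:er} applies to both graphs, uniformly in $G'$. The two values of $p$ differ by $O(\log^2n/N)$. By Pinsker's inequality, the two Erd\H{o}s--R\'enyi laws are at distance $O(\log^2n/n)$. Hence all class probabilities of an invariant $f$ change by $o(1)$, and $g(G')=c_A$.

\emph{Upper bound on $R(G)$.}
Enlarge a minimizing set $I$ to a set $I'$ of $k=\lceil(1+3\delta)|I|\rceil$ nodes. Add edges inside $I'$ until it spans $\lceil(1+2\delta)\theta k\rceil$ edges, which is possible because $k\ge2(1+3\delta)\theta$. Call the result $G'$ and put $F=G'[I']$. The number of added edges is at most $|F|-|G[I]|=r^*+O(\delta\theta|I|)=(1+O(\delta/\eta))r^*$.

Let $\cT$ be the invariant event that $\Lambda_{\sigma F}\ge n^{(1+\delta)k}$ for some injection $\sigma:I'\to V$. By \eqref{eq:power}, $P_{G'}(\cT)\to1$.

A $j$-node component of some graph $\sigma F\cap G$ is determined by its nodes and their preimages under $\sigma$. So there are at most $n(\Delta^2k)^j$ such components, and Lemma~\ref{lem:typical} applies to this family. For large $n$ we have $W_j\le n^{j-1}$ for all $j\ge2$. Let $c(\sigma)$ be the number of components of $\sigma F\cap G$ on $\sigma I'$, counting isolated nodes. Then whp under $P_G$ we have $\Lambda_{\sigma F\cap G}\le n^{k-c(\sigma)}$ for all $\sigma$.

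In that case $\cT$ requires $\Lambda_{\sigma F\setminus G}\ge n^{c(\sigma)+\delta k}$ for some $\sigma$. For a given $\sigma$ this has probability at most $n^{-c(\sigma)-\delta k}$. At most $k^kn^c\Delta^k=n^{c+o(k)}$ injections have $c(\sigma)=c$: choose a rooted spanning forest on $I'$, then the images of its roots, and then the images of its other nodes. Hence $P_G(\cT)\le o(1)+k\,n^{o(k)-\delta k}=o(1)$. So $\cT$ separates $G'$ from $G$, and we let $\delta\to0$.
\end{IEEEproof}

The last theorem marks the limits of what invariance can provide.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(a)] Every graph satisfies $R(G)\le(1+o(1))(\log n/D_*)^2$, where $D_*=\log2+\beta\log\beta+q\log q$.
\item[(b)] Let $\pB=1-\pA$, and let $G$ be an Erd\H{o}s--R\'enyi graph with edge probability $d/n$, where $d=c\theta$ and $c>0$ is fixed. If $c<2$, then whp $R(G)=(2+o(1))\theta^2$. If $c>2$, then whp $R(G)<l$ for any fixed $l$ with $\phi_l(\pA)<1/2$. In the latter case, whp $R(G)=L$ unless $\phi_{L+1}(\pA)$ is exactly $1/2$.
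\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Part (a).}
Fix $\delta>0$ and a set $I$ of $k=\lceil(2+4\delta)\log n/D_*\rceil+1$ nodes. For a graph $F$ on $I$ and an injection $\sigma:I\to V$, let $T_{F,\sigma}$ be the product over all pairs $e$ in $I$ of $2\beta$ if $Z_{\sigma e}=F_e$ and of $2q$ otherwise. Let $\cT_F$ be the invariant event that $T_{F,\sigma}\ge n^{(1+\delta)k}$ for some $\sigma$.

For fixed $Z$ and $\sigma$, the average of $T_{F,\sigma}$ over all $F$ is one. So the average of $P_G(\cT_F)$ is at most $n^{-\delta k}$. At least half of all $F$ differ from $G[I]$ in at most $\frac12\binom k2$ pairs, and one of these has $P_G(\cT_F)\le2n^{-\delta k}$. Obtain $G'$ by replacing $G[I]$ with this $F$. Under $P_{G'}$, the variable $\log T_{F,\mathrm{id}}$ has mean $D_*\binom k2\ge(1+2\delta)k\log n$ and variance $O(k^2)$. Thus $\cT_F$ separates $G'$ from $G$, and $R(G)<k^2/4$. Let $\delta\to0$.

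\emph{Part (b), $c<2$.}
Fix $\eta>0$ with $1-\eta>c/2$ and put $a=(1-\eta)\theta$. Let $|I|=j$ and $\tau=2an/(dj)\ge2a/d>1$. The Chernoff bound gives
\[
\Pr(|G[I]|>aj)\le\exp\{-aj(\log\tau-1+1/\tau)\}\le(\ee n/j)^{-\Omega(aj)}.
\]
There are at most $(\ee n/j)^j$ such sets and $a\to\infty$, so \eqref{eq:density} holds whp. The maximum degree is $O(\log n)$ whp. The expected number of sets of $j\le\log^2n$ nodes that span at least $2j$ edges is at most $\sum_jn^j(jd/n)^{2j}=o(1)$. Hence whp Theorem~\ref{thm:density} applies with $r^*\sim2\theta^2$.

\emph{Part (b), $c>2$.}
We show that an invariant classifier can recover almost all node numbers. Let $G^I$ be the set of edges of $G$ that meet $I$, and let $I(\pi)$ be the set of nodes moved by $\pi$. Whp $G$ has $O(n\log n)$ edges and satisfies
\begin{equation}\label{eq:rigid}
|G^I|\ge d|I|/2-o(nd)\ \text{ for all }I,\qquad |\pi G^{I(\pi)}\cap G|\le7n\ \text{ for all }\pi .
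\end{equation}
The first bound follows from $\E\sum_v|\deg v-d|=O(n\sqrt d)$. For the second, at most $n/2$ pairs that meet $I(\pi)$ are fixed by $\pi$. A violation therefore gives more than $6n$ edges $e$ with $\pi e\in G\setminus\{e\}$. Among them we can greedily choose $2n$ such that the $4n$ pairs $e,\pi e$ are all distinct. This has probability at most $n!\binom N{2n}(d/n)^{4n}\le(d^4/n)^n=o(1)$.

Fix such a graph $G$ and let $Z\sim P_G$. By Hoeffding's inequality with deviation $n\log^{3/4}n$ and a union bound over the $2^n$ sets $I$, whp
\[
\log\Lambda_{G^I}\ge(c/2)|I|\log n-o(n\log n)\quad\text{for all }I.
\]
By \eqref{eq:rigid}, the sum of $\Lambda_{\pi G^I}$ over all $\pi$ with $I(\pi)=I$ has mean at most $n^{|I|}\xi^{7n}$. Whp none of these $2^n$ sums exceeds $3^n$ times this bound, and then
\[
\log\Lambda_{\pi G^{I(\pi)}}\le|I(\pi)|\log n+O(n)\quad\text{for all }\pi.
\]
Let $\hat\pi$ be a uniformly chosen maximizer of $\Lambda_{\pi G}(Z)$. We have $\Lambda_{\pi G}/\Lambda_G=\Lambda_{\pi G^{I(\pi)}}/\Lambda_{G^{I(\pi)}}$. Since $c>2$, the two displays force $|I(\hat\pi)|=o(n)$ whp.

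By averaging, there are $2l$ nodes that are whp all fixed by $\hat\pi$. Let $H$ be a perfect matching on them. Since $P_{G\oplus H}\le\lambda^lP_G$, they are also fixed whp under $P_{G\oplus H}$.

Choose $p>\pA$ with $\phi_l(p)<1/2$, and a function $\psi$ that attains $\phi_l(p)$. Let $f$ evaluate $\psi$ on the restriction of $\hat\pi^{-1}Z\oplus G$ to $H$, output $c_A$ with that probability, and output a second class otherwise. The law of $\hat\pi^{-1}Z$ given $Z$ depends only on the isomorphism class of $Z$, so $f$ is invariant. For large $n$ we have $P_G(f=c_A)\ge p-o(1)\ge\pA$ and $P_{G\oplus H}(f=c_A)\le\phi_l(p)+o(1)<1/2$. Hence $R(G)<l$.
\end{IEEEproof}

\section{Performance Evaluation}\label{sec:eval}
The evaluation is analytical. We train no model, and compare the two certificates at equal values of $\beta$, $\pA$ and $\pB$.

\subsection{Setup}
We take the eight families used in \cite{gao}. Cycles, two-dimensional grids and circular ladders have bounded degree. A complete graph is a single class. Stars and wheels have one class and one exceptional node. A lollipop whose clique and path both have linear size has two classes. These seven families are therefore near-block.

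The hypercube satisfies $|G[I]|\le\frac12|I|\log_2|I|$ for all $I$ \cite{hart}. So Theorem~\ref{thm:density} applies with $r^*\sim2\theta^2$ whenever $D<2\log2$, which holds for $\beta\le0.86$.

\subsection{Results}
We first consider the graph size. In all the cases above, the optimal radius is $(2/D^2+o(1))\log^2n$, while $L$ stays constant. The coefficient $2/D^2$ is about $17.4$, $2.9$ and $0.65$ for $\beta=0.7$, $0.8$ and $0.9$.

The lower-order terms matter at moderate sizes, so Table~\ref{tab} evaluates the finite bound \eqref{eq:eps} in two cases. We do not claim a gain on graphs with a few dozen nodes, where Algorithm~\ref{alg} still returns at least $L$.

\begin{table}[ht]
\centering
\caption{Theorem~\ref{thm:main} with $\pA=0.63$, $\pB=0.37$, $m=n-1$ and $r=20$. The core is empty.}\label{tab}
\begin{tabular}{lcccccccc}
\hline
Graph & $n$ & $\beta$ & $t$ & $h$ & Sum in \eqref{eq:eps} & $\varepsilon$ & $L$ & Our radius\\
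\hline
Complete & $10^4$ & $0.7$ & $0$ & $248$ & $<0.014$ & $<0.12$ & $0$ & $\ge20$\\
Cycle & $10^5$ & $0.6$ & $4$ & $2498$ & $<0.004$ & $<0.13$ & $0$ & $\ge20$\\
\hline
\end{tabular}
\end{table}

Next we consider hubs and features. Let $G$ be any graph with $o(n\log n)$ edges whose features take $k=n^{o(1)}$ values. Choose $t=o(\log n)$ with $t/(1+|G|/n)\to\infty$, and $m=\lfloor n/(k\log n)\rfloor$. Only $o(n)$ nodes have degree above $t/2$, and at most $km$ of the others lie in the core. Hence $|K|=o(n)$. The calculation in Theorem~\ref{thm:block} then certifies $L$ flips inside $K$ together with $(2-o(1))\theta^2$ flips elsewhere, provided $b=o(\log n)$.

We then consider the noise level. Let $G$ be featureless with bounded degree, and let $q\to0$ with $q=n^{-o(1)}$. For fixed $0<\pB<\pA<1$ we eventually have $L=0$. Since $D_2\le\log(1/q)$, Theorem~\ref{thm:main} with $s=1$ certifies $(2-o(1))(\log n/\log(1/q))^2$ flips. The radius thus diverges even though the flip probability vanishes.

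Finally, we consider accuracy. For an invariant $f$, the classifier $g$ is exactly that of \cite{gao}, so the larger radius costs no accuracy. Lemma~\ref{lem:er} does reveal a weakness of the noise itself. At fixed $\beta$, on the featureless graphs of Theorem~\ref{thm:density}, the class probabilities are determined up to $o(1)$ by the numbers of nodes and edges. Theorems~\ref{thm:main} and~\ref{thm:block} do not rely on this collapse. They also cover graphs such as stars and lollipops, whose structure remains visible under the noise.

\section{Conclusion}\label{sec:conclusion}
We have strengthened the Neyman--Pearson certificate for edge-flip smoothing by using permutation invariance. On near-block graphs the certified size grows from a constant to $(2+o(1))(\log n/D)^2$, which is optimal, and for random graphs a gain of this size persists up to average degree $2\log n/D$. The classifiers in our upper bounds use exhaustive search, so larger radii may be possible for restricted models such as message passing networks. Determining $R(G)$ for every graph also remains open.

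\end{document}
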